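# Dual Variables Act as Momentum: The Sharp Round Complexity of Federated ADMM with $K$ Local Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated ADMM methods such as FedDyn, FedSpeed and DFedADMM are run with a fixed number $K$ of local gradient steps, started from the model just received. Their analyses assume either an accurate local solver or a penalty so strong that acceleration is impossible. We determine the round complexity of the $K$-step method on smooth, strongly convex, arbitrarily heterogeneous losses with condition number $\kappa$. With exact averaging and optimal tuning, the number of rounds per constant-factor reduction of the error is
$$\Theta(\sqrt\kappa)\ \text{ for }K=1,\qquad \Theta\big(\min\{\kappa^{4/7},\ \kappa/K+\sqrt\kappa\}\big)\ \text{ for every }K\ge2 .$$
Thus the method accelerates for every $K$, but two local steps are polynomially worse than one. The cause is a window of intermediate local work in which the method can diverge, and we locate both ends of this window up to constants. The window disappears when exact averaging is replaced by one lazy gossip step. The method then converges to its penalized fixed point for every penalty and every $K$, at a rate that does not depend on the graph.

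## 1 Introduction

In federated learning (FL), clients with different data take several gradient steps between communications, and their models drift apart. Methods based on the alternating direction method of multipliers (ADMM) counter this drift with a dual variable and a proximal penalty $\frac1{2\lambda}\|\cdot\|^2$ on each client. FedPD (Zhang et al. 2021), FedDyn (Acar et al. 2021) and FedSpeed (Sun et al. 2023) use a server. DFedADMM (Li et al. 2023) brings the construction to decentralized federated learning (DFL) by replacing the server with one gossip step.

These methods converge quickly in experiments, but the theory does not explain this for the algorithm that is actually run. ADMM with exact local solutions needs $O(\sqrt\kappa\log(1/\varepsilon))$ rounds when $\lambda$ is of order $\sqrt\kappa/L$, where $L$ is the smoothness constant. Implementations instead take $K$ gradient steps of size $\eta$ and never test the local accuracy. For this version, Li et al. (2023) require $\lambda\le\eta K\le1/(96L)$. With such a small $\lambda$, even quadratic problems take $\Omega(\kappa)$ rounds. It is therefore natural to ask whether dual variables can reduce communication when the local problems are solved only crudely.

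We answer this question for all $K$. Our starting point is an identity from the analyses of FedSpeed and DFedADMM, which shows that the dual variable is a moving average of local gradients. When $\eta K\ll\lambda$, this average has a long memory and acts as momentum. The momentum produces acceleration. It also amplifies a small rotational force that appears as soon as $K\ge2$.

Our contributions are as follows.

- **Acceleration without local accuracy.** With exact averaging, the method needs $O(\kappa^{4/7}\log(1/\varepsilon))$ rounds for every $K$. It attains the optimal order $\sqrt\kappa\log(1/\varepsilon)$ for $K=1$ and for $K\gtrsim\sqrt\kappa$.
- **A sharp instability window.** For $K\ge2$, it can diverge on two strongly convex clients with a common minimizer whenever $(\lambda L^4)^{-1/3}\lesssim\eta K\lesssim\lambda$. Up to constants, it always converges outside this window.
- **Matching lower bounds.** The rates in the abstract are tight up to absolute constants, with no logarithmic gap.
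- **Lazy gossip removes the instability.** If the eigenvalues of the gossip matrix exceed $1/2$, the method converges for all $\lambda$ and $K$. With a tuned penalty it approaches its fixed point in $O((1+\sqrt{\kappa/K})\log(1/\varepsilon))$ rounds on every graph.

The results concern exact gradients, full participation, a fixed graph, and no sharpness-aware perturbation. They characterize this family of algorithms and do not change the known minimax order $\sqrt\kappa$ of the problem.

## 2 Related Work

Three lines of work are closest to ours.

**Decentralized Federated Learning (DFL).** Local steps combined with gossip are analyzed by Koloskova et al. (2020) and Sun, Li, and Wang (2022). Gossip with a constant step solves a penalized problem (Yuan, Ling, and Yin 2016), and the same holds here. The moving-average identity and the extrapolated auxiliary sequence used below come from Sun et al. (2023) and Li et al. (2023). They extrapolate the averaged model, whereas we extrapolate all primal and dual variables.

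**ADMM Algorithms.** The $\sqrt\kappa$ rate with exact subproblems is known (Giselsson and Boyd 2017; Acar et al. 2021). Inexact variants impose summable or relative error conditions (Eckstein and Bertsekas 1992; Eckstein and Yao 2018; Dai, Pan, and Yan 2026). Sun and Tao (2026) point out that a few local steps do not by themselves control the subproblem residual. Other primal-dual methods with local training attain $\sqrt\kappa$ rounds, with a number of local steps that grows polynomially in $\kappa$ (Mishchenko et al. 2022; Sadiev, Kovalev, and Richtárik 2022; Grudzień, Malinovsky, and Richtárik 2023). The order $\sqrt\kappa$ is optimal (Arjevani and Shamir 2015). We know of no earlier accelerated guarantee for the present method with a constant $K\ge2$, and of no matching lower bound.

**Momentum and Local Steps.** Lan and Zhou (2018) interpret Nesterov's method as a primal-dual method. Heavy-ball momentum can fail on strongly convex functions (Lessard, Recht, and Packard 2016) and does not accelerate on this class (Goujaud, Taylor, and Dieuleveut 2023). The latter proof uses rotating trajectories, as our counterexample does. Charles and Rush (2022) observed that several gradient steps need not form a gradient field. We identify the exact order of this defect under dual correction.

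## 3 Methodology

### Problem Setup

There are $m$ clients, and the goal is to minimize $f(x)=\frac1m\sum_if_i(x)$ over $\mathbb R^d$. The minimizer is $x^*$. For stacked vectors we use
$$\langle \mathbf x,\mathbf y\rangle=\frac1m\sum_i\langle x_i,y_i\rangle,\qquad \bar x=\frac1m\sum_ix_i,\qquad F(\mathbf x)=\frac1m\sum_if_i(x_i),$$
so that $\nabla F(\mathbf x)=(\nabla f_i(x_i))_i$. A vector in $\mathbb R^d$ is identified with $m$ copies of itself. We write $\|\mathbf x\|_A^2=\langle \mathbf x,A\mathbf x\rangle$, and $P=\mathbf 1\mathbf 1^\top/m$ denotes exact averaging.

### DFedADMM Algorithm

Start from a common model $\mathbf x^0$ and from dual variables $\mathbf g^{-1}=0$. In round $t$, set $\mathbf u_0^t=\mathbf x^t$ and compute
$$\mathbf u_{k+1}^t=\mathbf u_k^t-\eta\Big(\nabla F(\mathbf u_k^t)-\mathbf g^{t-1}+\tfrac1\lambda(\mathbf u_k^t-\mathbf x^t)\Big),\quad 0\le k<K,\tag{1}$$
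$$\mathbf u^t=\mathbf u_K^t,\qquad \mathbf g^t=\mathbf g^{t-1}+\tfrac1\lambda(\mathbf x^t-\mathbf u^t),\tag{2}$$
$$\mathbf x^{t+1}=W(\mathbf u^t-\lambda \mathbf g^t).\tag{3}$$
Only (3) involves communication. For $W=P$, equations (2) and (3) are the outer recursion of FedPD and FedDyn.

Equation (3) is the gossip version of the FedPD server update, from which Li et al. (2023) derive their method. Line 17 of their pseudocode has $\mathbf g^{t-1}$ in place of $\mathbf g^t$. We call that version the *delayed variant*. Our convergence results are for (3), and our divergence result covers both.

### The Dual Variable as Momentum

Two dimensionless parameters govern the method:
$$\gamma=1-(1-\eta/\lambda)^K,\qquad\theta=\gamma\lambda L .$$
For $\eta\le\lambda$ we have $\frac12\min\{1,\eta K/\lambda\}\le\gamma\le\min\{1,\eta K/\lambda\}$. Thus $\theta$ is of order $\eta KL$ when $\eta K\le\lambda$. Unrolling (1) gives the moving-average identity
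$$\mathbf g^t=(1-\gamma)\mathbf g^{t-1}+\gamma\sum_{k<K}\pi_k\nabla F(\mathbf u_k^t),\qquad \pi_k=\frac{\eta}{\gamma\lambda}\Big(1-\frac\eta\lambda\Big)^{K-1-k},\tag{4}$$
where $\sum_k\pi_k=1$. For $W=P$ and $t\ge1$, averaging (2) and (3) gives
$$\bar u^t=\bar u^{t-1}-\lambda\bar g^t,\qquad x^{t+1}=2\bar u^t-\bar u^{t-1}.\tag{5}$$
If also $K=1$, then
$$\bar u^{t+1}=\bar u^t+(1-\gamma)(\bar u^t-\bar u^{t-1})-\eta\nabla f(2\bar u^t-\bar u^{t-1}).$$
This is Nesterov's iteration with look-ahead coefficient one. The delayed variant gives the heavy-ball method instead, so the index in (3) matters.

## 4 Convergence Analysis

All proofs are in the Appendix. The letters $c,c_0,c_1,C$ denote positive absolute constants.

**Definition 1 (Gossip matrix).** $W$ is symmetric, is supported on the communication graph, and satisfies $0\preceq W\preceq I$ and $\mathrm{null}(I-W)=\mathrm{span}\{\mathbf 1\}$. Its second largest eigenvalue is $\psi$. We call $W$ *lazy* if $W\succ\frac12I$.

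Any mixing matrix $W'\succ-I$ gives the lazy matrix $(3I+W')/4$ on the same graph.

**Assumption 1 (Losses).** Each $f_i$ is $L$-smooth and $\mu$-strongly convex, and $\kappa=L/\mu$.

**Assumption 2 (Local step size).** $0<\eta\le1/(L+1/\lambda)$.

Both assumptions are in force throughout. The second is the usual step size condition for the local problem. Neither the gradients nor the heterogeneity are assumed bounded.

We first record the standard description of the fixed point. Put $\sigma_*=\|\nabla F(x^*)\|$.

**Proposition 1.** The equation $\mathbf x=W(\mathbf x-\lambda\nabla F(\mathbf x))$ has a unique solution $\mathbf x^\lambda$, which does not depend on $\eta$ or $K$. It satisfies
$$\|\mathbf x^\lambda-\bar x^\lambda\|\le\frac{\lambda\psi\sigma_*}{1-\psi},\qquad f(\bar x^\lambda)-f(x^*)\le\frac L2\Big(\frac{\lambda\psi\sigma_*}{1-\psi}\Big)^2 .$$
In particular, $\mathbf x^\lambda=x^*$ if $W=P$ or $\sigma_*=0$.

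We say that the method *converges with speed* $\varrho$ if $\|\mathbf u^t-\mathbf x^\lambda\|\le A(1-c\varrho)^t$ for all $t$, with $A$ independent of $t$.

**Theorem 1 (General graphs).**

(a) If $\gamma\ge1-1/e$, and in particular if $\eta K\ge\lambda$, the method converges with speed $\min\{\lambda\mu,1/(\lambda L)\}$ for every $W$.

(b) If $W$ is lazy, it converges with speed $\min\{\lambda\mu,\gamma\}$ for every $\lambda>0$ and every $K\ge1$.

**Theorem 2 (Little local work).** Let $W=P$, $\gamma\le2/3$ and $\theta\le c_0$. Suppose that $K=1$ or $\theta^4\le c_0\gamma$. Then the method converges with speed $\min\{\lambda\mu,\gamma\}$.

**Theorem 3 (Divergence).** Let $W=P$ and $K\ge2$, and suppose that
$$\max\{\gamma,\ \gamma\lambda\mu\}\le c_1\min\{\theta,1\}^4 .$$
There are two losses on $\mathbb R^4$ that satisfy Assumption 1 and have a common minimizer, and a starting model, for which $x^t$ is unbounded. The same holds for the delayed variant.

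To state the main result, let $r=\limsup_t\|\mathbf u^t-x^*\|^{1/t}$ for $W=P$, and define
$$\mathcal T(K,\kappa)=\inf_{\eta,\lambda}\ \sup_{m,\,d,\,(f_i),\,x^0}\ \frac1{\max\{1-r,0\}} .$$
The infimum is subject to Assumption 2 and the supremum to Assumption 1. This is the worst-case number of rounds per constant-factor error reduction under the best tuning.

**Theorem 4 (Round complexity).** Up to absolute constants, for all $\kappa\ge1$,
$$\mathcal T(1,\kappa)\asymp\sqrt\kappa,\qquad \mathcal T(K,\kappa)\asymp\min\Big\{\kappa^{4/7},\ \frac\kappa K+\sqrt\kappa\Big\}\quad(K\ge2).$$

The regimes and the orders of the optimal parameters are as follows.

| Local steps | $\mathcal T(K,\kappa)$ | $\lambda L$ | $\eta KL$ |
|---|---|---|---|
| $K=1$ | $\kappa^{1/2}$ | $\kappa^{1/2}$ | $1$ |
| $2\le K\le\kappa^{3/7}$ | $\kappa^{4/7}$ | $\kappa^{3/7}$ | $\kappa^{-1/7}$ |
| $\kappa^{3/7}\le K\le\kappa^{1/2}$ | $\kappa/K$ | $K$ | $K$ |
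| $K\ge\kappa^{1/2}$ | $\kappa^{1/2}$ | $\kappa^{1/2}$ | $K$ |

**Corollary 1 (DFL).** For lazy $W$, any $K$, and suitable $\eta$ and $\lambda$, we have $f(\bar u^t)-f(x^*)\le\varepsilon$ after
$$\widetilde O\Big(1+\sqrt{\frac\kappa K}+\frac{\psi\sigma_*\sqrt L}{\mu(1-\psi)\sqrt\varepsilon}\Big)$$
rounds. Here $\widetilde O$ hides the factor $\log(2+LA^2/\varepsilon)$.

**Remark 1.** For $W=P$ and $K\ge2$, the method always converges if $\gamma\ge\min\{C\theta^4,1-1/e\}$. For small enough $\mu$, it can diverge if $\gamma\le c_1\min\{\theta^4,1\}$. In the original parameters this is the window $(\lambda L^4)^{-1/3}\lesssim\eta K\lesssim\lambda$. In the strongly convex setting, the condition $\eta K\ge\lambda$ of Li et al. (2023) therefore suffices without any upper bound on $\eta KL$. It is also necessary, up to a constant, once $\eta KL\ge1$.

**Remark 2.** The exponent $4/7$ comes from a balance of three effects. After dual correction, local steps leave a rotational force of relative size $\theta^2$. An oscillation of frequency $\omega$ gains energy from it at rate $\omega\theta^2$, and loses energy at rate $\gamma+\omega^2$. Stability at all frequencies requires $\gamma\gtrsim\theta^4$, while the best momentum has $\gamma\asymp\sqrt{\theta/\kappa}$. Together these give $\theta\asymp\kappa^{-1/7}$.

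**Remark 3.** The example of Theorem 3 has $\sigma_*=0$. With the same losses and parameters, lazy gossip converges to $x^*$ while exact averaging diverges. Corollary 1 has the same heterogeneity term as the bound of Koloskova et al. (2020) for local steps without dual variables. It replaces their term $\kappa/(1-\psi)$ by $1+\sqrt{\kappa/K}$.

## 5 Conclusions and Future Work

With finitely many local steps, the dual variables of federated ADMM supply momentum as well as drift correction. We determined the resulting round complexity under exact averaging for every $K$, located the parameters at which the method can diverge, and showed that lazy gossip prevents divergence. It remains open to find the stability boundary for general non-lazy gossip matrices and to treat stochastic gradients and partial participation.

## Appendix: Proofs for Analysis

We drop boldface from now on. All constants in $O(\cdot)$ are absolute and, in particular, independent of $K$.

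### Proof of Proposition 1

On the range of $W$, let $M=W^{-1}-I\succeq0$. The fixed-point equation is the optimality condition for minimizing the strongly convex function $F+\frac1{2\lambda}\|\cdot\|_M^2$ on that range. Hence $x^\lambda$ exists and is unique. Since $M$ annihilates consensus vectors, $\nabla F(x^\lambda)$ is orthogonal to them. So is $\nabla F(x^*)$.

Let $\delta=\|x^\lambda-\bar x^\lambda\|$. If $\psi=0$, then $\delta=0$. Otherwise,
$$0\le\langle\nabla F(x^\lambda)-\nabla F(x^*),x^\lambda-x^*\rangle\le-\frac{1-\psi}{\lambda\psi}\delta^2+\sigma_*\delta ,$$
which gives the first bound. Smoothness and convexity at $x^\lambda$ give
$$f(\bar x^\lambda)-f(x^*)\le\langle\nabla F(x^\lambda),\bar x^\lambda-x^*\rangle+\tfrac L2\delta^2=\tfrac L2\delta^2.\qquad∎$$

### Normalization and Basic Lemmas

Replace $F(v)$ by $\lambda[F(x^\lambda+v)-F(x^\lambda)-\langle\nabla F(x^\lambda),v\rangle]$. Also shift the models by $x^\lambda$, replace $g$ by $\lambda(g-\nabla F(x^\lambda))$, and replace $\eta$ by $\eta/\lambda$. Then (1)–(5) hold with $\lambda=1$, and $F(0)=0$ and $\nabla F(0)=0$. The curvature bounds become $\hat\mu=\lambda\mu$ and $\hat L=\lambda L$, and $\theta=\gamma\hat L$. We use these units in the proofs of Theorems 1–3.

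Put $q=1-\eta$, $\beta=(1-\gamma)/\gamma$ and $b=\beta(1+\beta)$. For any sequence $a^t$, write
$$\Delta a^t=a^t-a^{t-1},\qquad\tilde a^t=a^t+\beta\Delta a^t .$$
For every quadratic form $\mathcal Q$, expansion gives
$$\mathcal Q(\tilde a^t)=\mathcal Q(a^t)+\beta\,\Delta[\mathcal Q(a^t)]+b\,\mathcal Q(\Delta a^t).\tag{6}$$
By (4), $\tilde g^t=g^{t-1}+\Delta g^t/\gamma=\sum_k\pi_k\nabla F(u_k^t)$. With $N=I-W$, equations (2) and (3) give
$$u^t+g^t=Wu^{t-1}+Ng^{t-1}\qquad(t\ge1).\tag{7}$$
By linearity, the pairs $(\Delta u,\Delta g)$ and $(\tilde u,\tilde g)$ also satisfy (7) for $t\ge2$.

**Lemma 1 (Local steps).** For every $w$,
$$F(u^t)-F(w)\le\langle\tilde g^t,u^t-w\rangle+\tfrac\beta2\|\Delta g^t\|^2 .$$

*Proof.* The function $\mathcal L(u)=F(u)-\langle g^{t-1},u\rangle+\frac12\|u-x^t\|^2$ is $1$-strongly convex and $(1/\eta)$-smooth. The gradient steps (1) therefore decrease it and satisfy
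$$2\eta\big(\mathcal L(u_{k+1})-\mathcal L(w)\big)\le q\|u_k-w\|^2-\|u_{k+1}-w\|^2 .$$
Multiply by $q^{K-1-k}$ and sum over $k$ to get
$$2\gamma\big(\mathcal L(u^t)-\mathcal L(w)\big)\le(1-\gamma)\|x^t-w\|^2-\|u^t-w\|^2 .$$
Expanding $\mathcal L$ and using $x^t-u^t=\Delta g^t$ yields
$$2\gamma\big[F(u^t)-F(w)-\langle g^{t-1},u^t-w\rangle\big]\le2\langle\Delta g^t,u^t-w\rangle+(1-\gamma)\|\Delta g^t\|^2 .$$
Divide by $2\gamma$. ∎

**Lemma 2.** Let $F_t=F(u^t)$. For $t\ge1$,
$$2\Delta F_t\le2\langle\tilde g^t,\Delta u^t\rangle+\beta\|\Delta g^t\|^2,\tag{8}$$
$$2F_t+2\beta\Delta F_t\le2\langle\tilde g^t,\tilde u^t\rangle+b\|\Delta g^t\|^2-\|\tilde g^t\|^2/\hat L.\tag{9}$$

*Proof.* For (8), take $w=u^{t-1}$ in Lemma 1. For (9), take $w=\tilde g^t/\hat L$, use $F(w)\le\hat L\|w\|^2/2$, multiply by two, and add $\beta$ times (8). ∎

### Proof of Theorem 1

Throughout this proof $t\ge2$, and omitted time indices equal $t$.

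**Part (a).** Since $\gamma\ge1-1/e$, we have $\beta\le1$ and $b=(1-\gamma)/\gamma^2<0.93$. Define
$$s=Wu+Ng,\qquad d=Nu+Wg,\qquad e=u-g,\qquad D(u,g)=\|d\|^2+2\|e\|_{WN}^2 .$$
Write $D_t=D(u^t,g^t)$. Expansion shows that
$$\|s\|^2+D_t=\|u\|^2+\|g\|^2,\qquad g=Ns+Wd-2WNe .$$
Relation (7) says that $u^t+g^t=s^{t-1}$. It follows that $\Delta s=-d$ and
$$2\langle u,g\rangle=-\Delta\|s\|^2-D_t.\tag{10}$$
It also follows that $\Delta g=-Nd+W\Delta d-2WN\Delta e$. Apply Cauchy–Schwarz in each eigenspace of $W$, using $N^2+W^2+2WN=I$. This gives
$$\|\Delta g\|^2\le\|d\|^2+\|\Delta d\|^2+2\|\Delta e\|_{WN}^2\le D_t+D(\Delta u,\Delta g).$$
Now apply (10) to $(\tilde u,\tilde g)$ and expand $D(\tilde u,\tilde g)$ by (6). We obtain
$$2\langle\tilde u,\tilde g\rangle+b\|\Delta g\|^2\le-\Delta\|\tilde s\|^2-\beta\Delta D_t-(1-b)D_t .$$
Set
$$S_t=2F_t+D_t+\|g\|^2/\hat L,\qquad E_t=\|\tilde s\|^2+\beta S_t .$$
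By (6), $\|\tilde g\|^2\ge\|g\|^2+\beta\Delta\|g\|^2$. Inserting the last two inequalities into (9) gives $\Delta E_t\le-0.07\,S_t$.

On the other hand, $\|\tilde s\|^2=\|s-\beta d\|^2\le2(\|u\|^2+\|g\|^2)$ and $\hat\mu\|u\|^2\le2F_t$. Hence $E_t\le3\max\{1/\hat\mu,\hat L\}S_t$. So $E_t$ contracts by a factor $1-c\min\{\hat\mu,1/\hat L\}$ in each round. The claim follows from $\hat\mu\|u^t\|^2\le S_t\le E_{t-1}/0.07$.

**Part (b).** Let $M=W^{-1}N$, so that $0\preceq M\prec I$. Put $B=(I-M)^{-1}$ and $v=u+Mg$. Relation (7) becomes
$$v^t+B^{-1}g^t=Wv^{t-1}.$$
Taking squared $B$-norms gives $\|Wv^{t-1}\|_B^2=\|v\|_B^2+2\langle u,g\rangle+\|g\|_{I+M}^2$. Since $I-W^2\succeq N$,
$$2\langle u,g\rangle+\|g\|^2\le-\Delta\|Wv\|_B^2-\|v\|_{BN}^2.\tag{11}$$
We also have $g=-B(W\Delta v+Nv)$ and $\Delta u=\Delta v-M\Delta g$. Since $2W\succeq I$,
$$2\langle g,\Delta u\rangle\le-\|\Delta v\|_B^2-\Delta\big(\|v\|_{BN}^2+\|g\|_M^2\big).\tag{12}$$

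The right side of (8) equals $2\langle g,\Delta u\rangle+\beta(2\langle\Delta g,\Delta u\rangle+\|\Delta g\|^2)$. Bound the first term by (12), and the second by (11) applied to $(\Delta u,\Delta g)$. This gives
$$\Delta H_t\le-\|\Delta v\|_B^2,\qquad H_t:=2F_t+\|g\|_M^2+\|v\|_{BN}^2+\beta\|W\Delta v\|_B^2 .$$

Next substitute $b\|\Delta g\|^2=\|\tilde g\|^2-\|g\|^2-\beta\Delta\|g\|^2$ in (9). Apply (11) to $(\tilde u,\tilde g)$, and apply (6) to $\|\tilde v\|^2_{BN}$. This gives
$$\Delta\big(\|W\tilde v\|_B^2+\beta S_t\big)\le-S_t,\qquad S_t:=2F_t+\|g\|^2+\|v\|_{BN}^2 .$$
Therefore $E_t=\|W\tilde v\|_B^2+\beta S_t+\beta H_t$ satisfies
$$\Delta E_t\le-S_t-\beta\|\Delta v\|_B^2,\qquad E_t\le2\|v\|_B^2+2\beta S_t+3\beta^2\|\Delta v\|_B^2 .$$
On each eigenspace, either $N\ge1/3$ or $B\le2$. Hence
$$\|v\|_B^2\le3\|v\|_{BN}^2+2\|v\|^2\le(7+4/\hat\mu)S_t .$$
Since $1+\beta=1/\gamma$, we conclude that $E_t\le C(1/\hat\mu+1/\gamma)(-\Delta E_t)$. The claim follows from $\hat\mu\|u^t\|^2\le S_t\le E_{t-1}$. ∎

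### Proof of Theorem 2

Here $x^t$ is common to all clients. For $t\ge1$, write $G^t=\bar g^t$ and $p_k^t=\nabla F(u_k^t)$. Let $p^t=G^t+\beta\Delta G^t$, which is the client average of $\sum_k\pi_kp_k^t$. We measure the size of the state by
$$S_t=F(x^t)+\|G^{t-1}\|^2/\gamma+\|g^{t-1}\|^2/\hat L .$$

**Bounded local drift.** Fix a round and put $R=\|p_0\|+\|g^{t-1}\|$. Since $\|p_0\|^2\le2\hat LF(x^t)$, we have $R^2\le4\hat LS_t$. Define
$$r_k=p_k-g^{t-1},\qquad d_k=x^t-u_k=\eta\sum_{j<k}q^{k-1-j}r_j,\qquad a_k=\eta\sum_{j<k}q^{k-1-j}\le\gamma .$$
Smoothness gives $\max_k\|r_k\|\le R+\theta\max_k\|r_k\|$. For $\theta\le1/2$, it follows that
$$\|r_k\|\le2R,\quad\|d_k\|\le2\gamma R,\quad\|p_k-p_0\|\le2\theta R,\quad\|d_k-a_kr_k\|\le4\gamma\theta R.\tag{13}$$
In particular, $\|\Delta g^t\|=\|d_K\|\le2\gamma R$ and $\|p^t\|\le2R$.

**An approximate potential.** Define
$$\Phi_t=\sum_{k<K}\pi_k\Big[F(u_k^t)+\langle p_k^t,d_k^t\rangle-\frac{a_k}2\|r_k^t\|^2\Big].$$
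The quantity $F(u_k)+\langle p_k,d_k\rangle$ lies between $F(x^t)-\hat L\|d_k\|^2/2$ and $F(x^t)$. By convexity and $F(0)=0$, it is also at most $\langle p_k,x^t\rangle$. Thus
$$\Phi_t=F(x^t)+O(\theta)S_t,\qquad\langle p^t,x^t\rangle\ge F(x^t)-O(\theta)S_t.\tag{14}$$

In the next two displays, differences are taken between rounds $t+1$ and $t$. Smoothness and convexity give
$$\Delta F(u_k)\le\langle p_k^{t+1},\Delta x-\Delta d_k\rangle-\frac{\|\Delta p_k\|^2}{2\hat L}.$$
Also $\Delta\langle p_k,d_k\rangle=\langle p_k^{t+1},\Delta d_k\rangle+\langle\Delta p_k,d_k^t\rangle$. Split $d_k^t$ into $a_kr_k^t$ and a remainder, and use $\Delta p_k=\Delta r_k+g^t-g^{t-1}$. Then
$$\langle\Delta p_k,d_k^t\rangle\le\frac{a_k}2\Delta\|r_k\|^2+a_k\langle g^t-g^{t-1},r_k^t\rangle+\frac{\|\Delta p_k\|^2}{4\hat L}+\hat L\|d_k^t-a_kr_k^t\|^2 .$$
By (13), the second and fourth terms on the right sum to at most
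$$\epsilon_t:=\big(16\gamma\theta+64\,\theta^4\,\mathbf 1_{K\ge2}\big)S_t .$$
The indicator appears because $d_0=0$ and $a_0=0$. Averaging with the weights $\pi_k$ and using Jensen's inequality gives
$$\Phi_{t+1}-\Phi_t\le\langle p^{t+1},x^{t+1}-x^t\rangle-\frac{\|p^{t+1}-p^t\|^2}{4\hat L}+\epsilon_t.\tag{15}$$

**Three descent inequalities.** Let
$$H_t=\Phi_t+\tfrac\beta2\|G^{t-1}\|^2+\langle G^{t-1},p^t\rangle .$$
Insert $x^{t+1}-x^t=-G^t-\Delta G^t$ in (15), and apply Young's inequality to $\langle p^{t+1}-p^t,\Delta G^t\rangle$. This yields
$$\begin{aligned}H_{t+1}-H_t&\le\hat L\|\Delta G^t\|^2-\langle p^t,G^t\rangle+\tfrac\beta2\Delta\|G^t\|^2+\epsilon_t\\&=-\|G^t\|^2+\big(\hat L-\tfrac\beta2\big)\|\Delta G^t\|^2+\epsilon_t .\end{aligned}$$
For $\theta\le1/6$ and $\gamma\le2/3$, we have $\hat L\le\beta/2$. Moreover,
$$G^t=(1-\gamma)G^{t-1}+\gamma p^t,\qquad\|G^{t-1}\|\le\sqrt{\gamma S_t},\qquad\gamma\|p^t\|\le4\sqrt{\gamma\theta S_t}.\tag{16}$$
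Hence
$$H_{t+1}-H_t\le-\tfrac19\|G^{t-1}\|^2+O(\gamma\sqrt\theta)S_t+\epsilon_t.\tag{17}$$

Next let $Y_t=\frac12\|\bar u^t\|^2-\beta\langle\bar u^t,G^t\rangle$. Since $\Delta\bar u^t=-G^t$,
$$\Delta Y_t=-\langle p^t,\bar u^t\rangle-\tfrac12\|G^t\|^2+\beta\langle G^{t-1},G^t\rangle .$$
Using $\bar u^t=x^t-\Delta G^t$ together with (13), (14) and (16), we get
$$\Delta Y_t\le-F(x^t)+\|G^{t-1}\|^2/\gamma+O(\sqrt\theta)S_t.\tag{18}$$

Finally, (4), convexity of the squared norm, and (13) give
$$\frac{\Delta\|g^t\|^2}{\gamma\hat L}\le\frac{\|\tilde g^t\|^2-\|g^{t-1}\|^2}{\hat L}\le2F(x^t)-\frac{\|g^{t-1}\|^2}{\hat L}+O(\theta)S_t.\tag{19}$$

**Conclusion.** Set
$$E_t=Y_{t-1}+\frac{18}\gamma H_t+\frac{\|g^{t-1}\|^2}{4\gamma\hat L}.$$
For small enough $c_0$, inequalities (17)–(19) give
$$E_{t+1}-E_t\le-\tfrac14S_t+O\big(\sqrt\theta+\mathbf 1_{K\ge2}\,\theta^4/\gamma\big)S_t\le-\tfrac18S_t .$$
By (14) and (16), $H_t=F(x^t)+\frac\beta2\|G^{t-1}\|^2+O(\sqrt\theta)S_t$. Also $Y_{t-1}\ge-\frac{\beta^2}2\|G^{t-1}\|^2$ and $\frac1{3\gamma}\le\beta\le\frac1\gamma$. Thus $\gamma E_t\ge(\frac14-O(\sqrt\theta))S_t\ge0$.

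In the other direction, $\bar u^{t-1}=x^t+G^{t-1}$ and $\hat\mu\|x^t\|^2\le2F(x^t)$ give $E_t\le C(1/\hat\mu+1/\gamma)S_t$. So $E_t$ contracts by a factor $1-c\min\{\hat\mu,\gamma\}$ in each round. The claim follows from $\|u^t\|^2\le C(1+1/\hat\mu)S_t$ and $S_t\le8E_t$. ∎

### Proof of Theorem 3

**The losses.** Identify $\mathbb R^4$ with $\mathbb C^2$. In this proof a bar denotes complex conjugation, and $\partial_j$ denotes the $j$-th complex component of the real gradient. Define $\Psi(0)=0$ and
$$\Psi(\zeta)=\frac{\mathrm{Im}\,(\bar\zeta_1\zeta_2)^2}{\|\zeta\|^2},\qquad Q(\zeta)=\tfrac12\|\zeta\|^2+\tfrac12\mathrm{Re}(\bar\zeta_1\zeta_2)+\epsilon_0\Psi(\zeta),$$
where the imaginary part is taken after squaring. The function $\Psi$ is homogeneous of degree two and smooth away from the origin, so its gradient is globally Lipschitz. Fix an absolute $\epsilon_0\in(0,1]$ for which $Q$ is $\frac14$-strongly convex and $2$-smooth. Since $Q(z\zeta)=|z|^2Q(\zeta)$,
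$$\nabla Q(z\zeta)=z\nabla Q(\zeta)\qquad(z\in\mathbb C).\tag{20}$$

Let $\vartheta_0\le1/4$ be a sufficiently small absolute constant, and put
$$\vartheta=\vartheta_0\min\{\theta,1\},\quad\delta=\frac{\epsilon_0}{100},\quad a^2=\delta^2\vartheta^3,\qquad f_\pm(z_1,z_2)=\frac\vartheta\gamma\,Q(az_1,\pm z_2).$$
Both losses are minimized at zero. They are $\hat L$-smooth and $\delta^2\vartheta^4/(4\gamma)$-strongly convex. We choose $c_1$ after $\vartheta_0$. For small $c_1$, the hypothesis makes the last modulus at least $\hat\mu$ and also ensures $\gamma\le\vartheta$.

Start at $(1,0)$. By symmetry, at the start of each round the common model has the form $(x,0)$, and the dual variables have the form $(G,\pm y)$. In the coordinates $\zeta=(az_1,z_2)$, the local iterates of the first client are
$$\zeta^k=(ax,0)-\eta\sum_{j<k}q^{k-1-j}\Big[\frac\vartheta\gamma\,\mathrm{diag}(a^2,1)\nabla Q(\zeta^j)-(aG,y)\Big].\tag{21}$$
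Let $\chi=(\chi_1,\chi_2)$ be the value of $\sum_k\pi_k\nabla Q(\zeta^k)$ when $ax=1$ and $G=y=0$. By (20), its value for general $x$ and $G=y=0$ is $ax\chi$.

The weights $\eta q^{k-1-j}$ sum to at most $\gamma$, and $2\vartheta\le1/2$. Restoring $(G,y)$ therefore moves each $\zeta^k$ by at most $2\gamma\|(aG,y)\|$. Hence
$$\sum_k\pi_k\nabla Q(\zeta^k)=ax\chi+O(\gamma)(a|G|+|y|).\tag{22}$$

**The rotational force.** Take $ax=1$ and $G=y=0$. For $j<K$ we have $\eta q^j=(\gamma/K)(1+O(\gamma))$. So (21) gives
$$\zeta_1^k=1+O(\vartheta^4),\qquad\zeta_2^k=-\frac{\vartheta k}{2K}+O(\vartheta^2).$$
Direct differentiation gives
$$\partial_1\Psi=\frac{-2i\bar\zeta_1\zeta_2^2-2\zeta_1\Psi}{\|\zeta\|^2},\qquad\partial_2\Psi=\frac{2i\zeta_1^2\bar\zeta_2-2\zeta_2\Psi}{\|\zeta\|^2}.$$
Thus $\mathrm{Im}\,\partial_2Q(\zeta^j)=-\epsilon_0\vartheta j/K+O(\vartheta^2)$. Substituting this in (21) yields
$$\mathrm{Im}\,\zeta_2^k=\epsilon_0\vartheta^2\frac{k(k-1)}{2K^2}+O(\vartheta^3).$$
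It follows that
$$\mathrm{Im}\,\partial_1Q(\zeta^k)=\tfrac12\mathrm{Im}\,\zeta_2^k-2\epsilon_0\mathrm{Re}\big[(\zeta_2^k)^2\big]+O(\vartheta^3)=-\epsilon_0\vartheta^2\frac{k(k+1)}{4K^2}+O(\vartheta^3).$$
Average with $\pi_k=(1+O(\gamma))/K$. We obtain $\chi=(1,\frac12)+O(\vartheta)$ and
$$\mathrm{Im}\,\chi_1=-\frac{\epsilon_0}{12}\Big(1-\frac1{K^2}\Big)\vartheta^2+O(\vartheta^3).$$
Write $h:=\vartheta a^2\chi_1=\omega^2e^{-i\phi}$ with $\omega>0$. Since $K\ge2$ and $\vartheta_0$ is small,
$$\omega=\delta\vartheta^2(1+O(\vartheta)),\qquad4\omega\le\phi=O(\vartheta^2).\tag{23}$$

**Growth.** Put $e=ay-(\chi_2/\chi_1)G$, so that $a|y|\le|e|+|G|$. Let $n=2$ for (3) and $n=1$ for the delayed variant. A superscript $+$ denotes the next round, and $x^+=x-G-n(G^+-G)$. By (4) and (22),
$$G^+=G+hx+\xi_1,\qquad x^+=x-G-nhx+\xi_2,\qquad e^+=e+\xi_3,$$
where each $\xi_j$ is $O(\gamma)(|G|+|e|)$.

The roots of $\alpha^2-nh\alpha+h=0$ are $\alpha_\pm=\mp i\omega e^{-i\phi/2}+nh/2+O(\omega^3)$. The coordinates $\ell_\pm=G+\alpha_\pm x$ satisfy $|G|\le|\ell_+|+|\ell_-|$ and
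$$\ell_\pm^+=(1-\alpha_\pm)\ell_\pm+O(\gamma)(|G|+|e|).$$
By (23),
$$|1-\alpha_\pm|^2=1\pm\omega\phi-(n-1)\omega^2+O(\vartheta^6).$$
For small $\vartheta_0$, this gives $|1-\alpha_+|\ge1+\omega^2$ and $|1-\alpha_-|\le1$.

Consider the cone $\max\{|\ell_-|,|e|\}\le2|\ell_+|$. The initial state $x=1$, $G=e=0$ lies in it and has $\ell_+\ne0$. Inside the cone, every error term is at most $C\gamma|\ell_+|$. For small $c_1$ we have $C\gamma\le\omega^2/2$, and therefore
$$|\ell_+^+|\ge(1+\omega^2/2)|\ell_+|,\qquad\max\{|\ell_-^+|,|e^+|\}\le(2+\omega^2/2)|\ell_+| .$$
The cone is thus invariant, and $|\ell_+|$ grows geometrically. If $x$ were bounded, the relation $nG^+=(n-1)G+x-x^+$ would make $G$ bounded, and hence also $\ell_+$. So $x$ is unbounded. ∎

### Proof of Theorem 4

We return to the original units.

**Upper bounds.** Given $\theta\in(0,1/4]$, choose $\gamma=\sqrt{\theta/\kappa}$ and $\lambda=\gamma/\mu$. Choose $\eta\in(0,\lambda)$ to solve $1-(1-\eta/\lambda)^K=\gamma$. Then $\gamma\lambda L=\theta$ and $\eta\le\gamma\lambda$. Assumption 2 holds because $\eta(L+1/\lambda)\le\theta+\gamma\le1$.

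For a small absolute $c$, Theorem 2 applies with $\theta=c$ when $K=1$, and with $\theta=c\kappa^{-1/7}$ for every $K$. The resulting speeds are of order $\kappa^{-1/2}$ and $\kappa^{-4/7}$.

For $K\ge2$, we may instead take $\lambda L=\min\{K-1,\sqrt\kappa\}$ and $\eta=1/(L+1/\lambda)$. Then $\eta K\ge\lambda$, and Theorem 1(a) gives $\mathcal T\le C(\kappa/K+\sqrt\kappa)$.

**Two quadratic obstructions.** Fix $\eta$ and $\lambda$, and let $\varrho$ be the infimum of $1-r$ over all instances. We may assume $0<\varrho\le1$. On a scalar quadratic of curvature $h\in[\mu,L]$, the local steps return $u=x-\lambda\alpha(f_i'(x)-g)$, where
$$\alpha=\frac\eta\lambda\sum_{k<K}\big(1-\eta(h+1/\lambda)\big)^k,\qquad 0<\alpha\le\min\Big\{\gamma,\frac1{1+\lambda h}\Big\}.$$

First take $f_\pm(x)=Lx^2/2\pm x$ and $x^0=0$. Then $x^t=0$ for all $t$. The nonzero local models shrink by exactly $1-\alpha$ per round, so
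$$\varrho\le1/(\lambda L).\tag{24}$$

Next take $f_i(x)=\mu x^2/2$ for all $i$ and $x^0=1$. With $G=\lambda g$, one round is
$$x^+=(1-2\alpha\hat\mu)x-(1-2\alpha)G,\qquad G^+=\alpha\hat\mu x+(1-\alpha)G .$$
The eigenvalues are $1-z$, where $z^2-\alpha(1+2\hat\mu)z+\alpha\hat\mu=0$. The larger root has modulus at least $\alpha/2$. The smaller root therefore has modulus at most $\min\{2\hat\mu,\sqrt{\alpha\hat\mu}\}$. Either this root contributes to $x^t$, or $x^t$ is geometric with ratio $1-2\alpha\hat\mu$. In both cases, (5) and $\alpha\hat\mu\le\min\{1,\theta/\kappa\}$ give
$$\varrho\le2\min\{\lambda\mu,\sqrt{\theta/\kappa}\}.\tag{25}$$
Multiplying (24) by the first bound in (25) gives $\varrho\le\sqrt{2/\kappa}$ for every $K$.

**The case $K\ge2$.** Since $\varrho>0$, Theorem 3 and (5) imply that $\max\{\gamma,\gamma\lambda\mu\}>c_1\min\{\theta,1\}^4$. Using $\gamma\lambda\mu=\theta/\kappa$, we obtain
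$$\varrho\le2\min\{\lambda\mu,1\}=\frac{2\theta/\kappa}{\max\{\gamma,\gamma\lambda\mu\}}\le\frac{2\theta}{c_1\kappa\min\{\theta,1\}^4}.$$
If $\theta\le1$, combining this with (25) gives
$$\varrho\le C\,(\theta^3\kappa)^{-1/7}(\theta/\kappa)^{3/7}=C\kappa^{-4/7}.$$
If $\theta>1$, then $\theta\le\eta KL\le K$ gives $\varrho\le CK/\kappa$. Hence
$$\mathcal T(K,\kappa)\ge c\max\big\{\sqrt\kappa,\ \min\{\kappa^{4/7},\kappa/K\}\big\},$$
which matches the upper bounds up to a constant. ∎

### Proof of Corollary 1

Choose
$$\lambda=\min\Big\{\sqrt{\frac K{L\mu}},\ \frac{1-\psi}{\psi\sigma_*}\sqrt{\frac\varepsilon{2L}}\Big\},\qquad\eta=\frac1{L+1/\lambda},$$
omitting the second entry of the minimum if $\psi\sigma_*=0$. Then
$$\gamma\ge\tfrac14\min\{1,K/(\lambda L)\}\ge\tfrac14\min\{1,\lambda\mu\}.$$
By Theorem 1(b), the speed is at least $\frac14\min\{1,\lambda\mu\}$. Smoothness and Proposition 1 give
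$$f(\bar u^t)-f(x^*)\le2\big(f(\bar x^\lambda)-f(x^*)\big)+L\|u^t-x^\lambda\|^2\le\frac\varepsilon2+L\|u^t-x^\lambda\|^2 .$$
The last term is at most $\varepsilon/2$ after the stated number of rounds. ∎
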